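# Sharp Rates for the Iterated ℓ₁ Algorithm: 1/k or Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted ℓ₁ minimization (IRL1) is a standard solver for imaging models with an ℓ_q data term, a concave penalty φ and linear constraints. Ochs, Dosovitskiy, Brox and Pock proved that its accumulation points are stationary. Later convergence rates depend on a Kurdyka–Łojasiewicz exponent, which is usually unknown. We determine the worst-case rate for every q > 1 and every analytic, increasing penalty with φ″ < 0. If 2 ≤ q ≤ 3 and φ⁗ ≤ 0, then, unless the limit is a strict saddle, the iterates converge at rate O(1/k) and the energy at rate O(1/k³). These exponents are sharp and independent of dimension and data. For every other pair (q, φ), convergence can be slower than any prescribed power of 1/k, even at strict local minimizers. For least squares with the logarithmic penalty we also give rates that need no hypothesis on the limit.

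## 1. Introduction

Non-convex regularizers preserve edges better than convex ones, and reweighting makes them accessible to convex solvers. However, every reweighting step costs a full convex minimization. It therefore matters how many steps are needed.

Ochs et al. [16] extended IRL1 to linearly constrained problems. Their main result, Proposition 3, says that accumulation points are stationary. Today, the Kurdyka–Łojasiewicz (KL) inequality is the usual route to convergence of the whole sequence. It gives a rate $k^{-\nu}$ for some ν > 0, but it does not tell whether ν is 1 or $10^{-6}$.

In this paper, we settle this question for the class (8) of [16], which contains all applications treated there. The answer is decided by the condition

**(C)** $\quad 2\le q\le 3\ $ and $\ \varphi''''\le 0$ on $[0,\infty)$.

Both penalties of [16], $\log(1+\beta t)$ and $(t+\varepsilon)^p$, have a negative fourth derivative.

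- Under (C), we prove $\|x^k-x^*\|=O(1/k)$ and $F(x^k)-F(x^*)=O(1/k^3)$ whenever the limit is not a strict saddle. We need neither strong convexity, nor strict complementarity, nor identification of the support. Both orders are attained. They cannot be obtained from the KL exponent alone.

- If (C) fails, we show that no exponent ν > 0 is valid for all instances, even at strict local minimizers. Under (C), the same is true at strict saddles, so this exception is necessary.

- For q = 2 and the logarithmic penalty, we give an explicit exponent for every instance and every starting point. For all but finitely many values of the weight of the data term, convergence is linear.

## 2. Related work

IRL1 was proposed by Candès et al. [4] and analyzed for ℓ₂-ℓ_p problems by Chen and Zhou [5]. Following the abstract theory of [1, 2], convergence of the whole sequence was proved under the KL property and further hypotheses, for IRL1 in [17] and for DC programming in [11]. The rates in [11, 21, 23] are expressed through an unspecified KL exponent. Extrapolated variants are studied in [22], and damped variants that avoid strict saddles in [3].

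The exponent is known in special cases. Li and Pong [12] showed that it is 1/2 for least squares with the piecewise quadratic SCAD and MCP penalties. The closest result to ours is due to Hu et al. [8]; see also [13]. For the unconstrained ℓ₂-ℓ_p problem with ε = 0, they prove quadratic growth at local minimizers, and linear convergence of descent methods to such points. The use of the sign of the fourth derivative goes back to this line of work. For the Lipschitz penalties of [16], quadratic growth can fail (Proposition 3), and we also allow limits that are not minimizers.

Our main estimate compares the energy with a power of the distance to the limit. This idea comes from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [10]. Other borrowed arguments are credited where they occur.

## 3. A linearly constrained non-smooth and non-convex problem

We consider

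$$\min_{x\in X}\ F(x):=F_1(x)+\sum_{i\in I}\Lambda_i\,\varphi(|x_i|),\qquad F_1(x):=\lambda\big(\|Tx-g\|_q^q+G(x_I)\big).\tag{1}$$

Here $x\in\mathbb R^n$, the set $I$ contains the $m\ge1$ penalized coordinates, and $\lambda,\Lambda_i>0$. Except in Section 4.3, $q>1$. The penalty φ is real-analytic on an open interval containing $[0,\infty)$, with $\varphi'>0$ and $\varphi''<0$ on $[0,\infty)$.

The function $G\colon\mathbb R^m\to[0,\infty]$ is convex, and its domain is a finite union of polyhedra on each of which it is quadratic. The choice $G=0$ gives the model (8) of [16]. As in that paper, we assume that $F$ is coercive on the non-empty feasible set $X:=\{x: Ax=b,\ G(x_I)<\infty\}$. In particular,

$$Ah=0,\quad Th=0,\quad h_I=0\quad\Longrightarrow\quad h=0.\tag{2}$$

For fixed $(q,\varphi)$, any such choice of dimension and data is called an *instance*.

### 3.1. Iteratively reweighted ℓ₁ minimization

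Starting from any $x^0\in\mathbb R^n$, the algorithm picks any

$$x^{k+1}\in\arg\min_{x\in X}\ F^k(x):=F_1(x)+\sum_{i\in I}w_i^k|x_i|,\qquad w_i^k:=\Lambda_i\varphi'(|x_i^k|).\tag{3}$$

Up to a constant, $F^k$ majorizes $F$ and touches it at $x^k$. Hence the minimum exists, the values $F(x^k)$, $k\ge1$, decrease to a limit $F^*$, and the iterates are bounded.

A point is *stationary* if it minimizes its own subproblem (3). A stationary point $x^*$ is a *strict saddle* if there are a direction $d$ and $c>0$ such that

$$x^*+\tau d\in X\quad\text{and}\quad F(x^*+\tau d)\le F(x^*)-c\tau^2\qquad\text{for all small }\tau>0.$$

Excluding strict saddles is thus a second-order *necessary* optimality condition.

Consider the affine functions $x_i$ $(i\in I)$, $(Tx-g)_j$, and those that define the pieces of $G$. Their signs partition $X$ into finitely many relatively open convex polyhedra, called *cells*. On the closure of a cell σ, the function $F$ equals

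$$F_\sigma(x)=\lambda\big(\|Tx-g\|_q^q+G_\sigma(x_I)\big)+\sum_{i\in I}\Lambda_i\varphi(\varsigma_ix_i),$$

where $G_\sigma$ is quadratic and $\varsigma_i\in\{0,\pm1\}$ is the sign of $x_i$ on σ. The function $F_\sigma$ is $C^1$ near $\bar\sigma$. For $x\in\sigma$, we write $\nabla F(x)$ for the gradient of its restriction to the affine hull of σ. We set

$$s(x):=\|\nabla F(x)\|,\qquad e(x):=F(x)-F^*,\qquad\delta_k:=\|x^{k+1}-x^k\|,$$

and abbreviate $s_k=s(x^k)$, $e_k=e(x^k)$. Constants may depend on the instance and on the sequence, but not on $k$.

### 3.2. Convergence analysis

The analysis has three steps:

1. Derive descent estimates in all coordinates, and deduce convergence to a point $x^*$.
2. Under (C), show that the energy gap is at least a multiple of $\|x^k-x^*\|^3$.
3. Deduce a KL inequality with exponent 2/3 *along the sequence*.

**Lemma 1.** *There are $\mu,L>0$ such that for all $k\ge1$*

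$$e_k-e_{k+1}\ge\mu\delta_k^2,\qquad s_{k+1}\le L\delta_k.$$

*Proof.* By optimality in (3), there are $c_i\in\partial|\cdot|(x_i^{k+1})$ with

$$F_1(x^k)-F_1(x^{k+1})\ge\sum_{i\in I} w_i^k\big(|x_i^{k+1}|-c_ix_i^k\big).$$

On bounded sets φ is strongly concave and the weights are bounded away from zero. Hence, for some $c>0$,

$$e_k-e_{k+1}\ge c\sum_{i\in I}\Big[\big(|x_i^k|-c_ix_i^k\big)+\big(|x_i^k|-|x_i^{k+1}|\big)^2\Big].$$

The first term in the bracket is non-negative. If $x_i^kx_i^{k+1}\ge0$, the second equals $(x_i^k-x_i^{k+1})^2$. Otherwise, the first equals $2|x_i^k|$, and $|x_i^k-x_i^{k+1}|\le2|x_i^k|+\big||x_i^k|-|x_i^{k+1}|\big|$. Since the iterates are bounded, we obtain

$$e_k-e_{k+1}\ge c'\|x_I^{k+1}-x_I^k\|^2.\tag{4}$$

For the other coordinates we argue as for scaled projections [19]. Let $\psi(\rho)=\operatorname{sign}(\rho)|\rho|^{q-1}$ act coordinate-wise, and put $v=\psi(Tx^{k+1}-g)-\psi(Tx^k-g)$. Optimality of $x^k$ and $x^{k+1}$ gives $\langle v,Th\rangle=0$ whenever $Ah=0$ and $h_I=0$. Moreover, $v$ and $T(x^{k+1}-x^k)$ have the same sign pattern π. Thus $x^{k+1}-x^k$ lies in the closed cone

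$$\mathcal K_\pi=\{h\in\ker A:\ \operatorname{sign}(Th)_j\in\{0,\pi_j\}\text{ for all }j\}.$$

If $h\in\mathcal K_\pi$ and $h_I=0$, then $\langle v,Th\rangle=0$ forces $Th=0$, and $h=0$ by (2). By compactness, $\|h\|\le K_\pi\|h_I\|$ on $\mathcal K_\pi$. As there are finitely many patterns, (4) yields the first claim.

Finally, $x^{k+1}$ minimizes $F^k$ on its own cell. So $\nabla F(x^{k+1})$ is the projection, onto the directions of this cell, of the vector with entries $\varsigma_i(w_i^{k+1}-w_i^k)$ for $i\in I$ and zero otherwise. The second claim follows since $\varphi'$ is locally Lipschitz. □

If some $e_k$ vanishes, the sequence is constant from then on and all upper bounds below are trivial. We therefore assume $e_k>0$. The next lemma is the standard KL argument [1, 2], with the dependence on Γ made explicit.

**Lemma 2.** *Let $0<\theta<1$.*

*(a) If $e_j^\theta\le\Gamma s_j$ for $k<j\le l$, then*

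$$\sum_{j=k}^l\delta_j\le2\sqrt{e_k/\mu}+K\,e_k^{1-\theta},\qquad K:=\frac{\Gamma L}{\mu(1-\theta)}.$$

*(b) If $\theta\ge1/2$ and $e_j^\theta\le\Gamma s_j$ for all large $j$, then $x^k$ converges to some $x^*$, and $\|x^k-x^*\|=O(e_k^{1-\theta})$. Moreover, $e_k$ decays geometrically if $\theta=1/2$, and $e_k=O(k^{-1/(2\theta-1)})$ otherwise.*

*Proof.* Concavity of $t^{1-\theta}$ and Lemma 1 give

$$K\big(e_j^{1-\theta}-e_{j+1}^{1-\theta}\big)\ge\delta_j^2/\delta_{j-1}\ge2\delta_j-\delta_{j-1}.$$

Summing over $k<j\le l$ and using $\delta_k\le\sqrt{e_k/\mu}$ proves (a). Letting $l\to\infty$ proves the first part of (b).

Next, Lemma 1 gives $e_k-e_{k+1}\ge c\,e_{k+1}^{2\theta}$, which settles $\theta=1/2$. For $\theta>1/2$, the difference $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}$ is at least $(2\theta-1)c\,4^{-\theta}$ if $e_{k+1}\ge e_k/2$, and at least $(2^{2\theta-1}-1)e_1^{1-2\theta}$ otherwise. Summation finishes the proof. □

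On bounded sets, $F$ and $s$ are definable in the o-minimal structure generated by restricted analytic functions and real powers. We use three facts about this structure [6, 15]:

- Definable subsets of ℝ are finite unions of points and intervals.
- A definable family of non-empty sets has a definable selection.
- A definable function of $\tau>0$ is, near 0, monotone and $C^1$. It is either identically zero there or asymptotic to $c\tau^\nu$ with $c\ne0$.

Consequently, a bounded definable curve $u$ satisfies

$$\|u'(\tau)\|\le\tau^{-\theta}\quad\text{for some }\theta<1\text{ and all small }\tau,\tag{5}$$

because $u'$ is integrable. A definable curve in $X$ stays in one cell for small τ, and there $\frac{d}{d\tau}F(x(\tau))=\langle\nabla F(x),x'\rangle$.

**Lemma 3.** *Let $\alpha,\gamma\ge0$ be definable functions on a definable set $U$. Suppose that for every definable curve in $U$ with $\alpha(x(\tau))=\tau$, there is $\theta<1$ such that $\gamma(x(\tau))\ge\tau^\theta$ for small τ. Then there are $\theta\in(0,1)$ and $\alpha_0>0$ such that $\gamma\ge\alpha^\theta$ wherever $0<\alpha\le\alpha_0$.*

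*Proof.* The set $\alpha(U)$ either omits or contains an interval $(0,\tau_0)$. In the first case there is nothing to prove. In the second, put $\omega(\tau)=\inf\{\gamma(x):\alpha(x)=\tau\}$ and select a definable curve with $\alpha(x(\tau))=\tau$ and $\gamma(x(\tau))\le\omega(\tau)+\tau$. Then $\omega(\tau)\ge\tau^\theta-\tau$ for small τ. Increasing θ slightly absorbs the last term. □

**Proposition 1.** *Every sequence generated by (3) converges to a stationary point.*

*Proof.* We follow the usual proof of the KL inequality [9]. Apply Lemma 3 with $\alpha=e$ and $\gamma=s$ to the part of $X\cap\{e>0\}$ inside a ball containing the iterates. Along a curve with $e=\tau$, we have $1\le s\|x'\|$, so (5) verifies the hypothesis. Thus $e_k^\theta\le s_k$ for large $k$, and we may take $\theta\ge1/2$. Lemma 2 gives convergence. Passing to the limit in $F^k(x^{k+1})\le F^k(x)$ gives stationarity. □

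From now on, $x^*$ denotes the limit, $r(x):=\|x-x^*\|$ and $r_k:=r(x^k)$. Note that $e(x^*)=0$. We call a cell σ *critical* if $x^*\in\bar\sigma$ and the gradient of $F_\sigma$ along σ vanishes at $x^*$. Since $s_k\to0$, all but finitely many iterates lie in critical cells.

We need a cell-wise version of the Bochnak–Łojasiewicz inequality, cf. [10].

**Lemma 4.** *For $x\in X$ near $x^*$, we have $e(x)\le2r(x)s(x)$.*

*Proof.* Otherwise there is a definable curve $x(\tau)=x^*+\tau u(\tau)$ with $\|u\|=1$ and $e>2\tau s$. By (5), $\|x'\|\to1$. As $F$ is locally Lipschitz on $X$, we have $e\sim c\tau^\nu$ with $\nu\ge1$, and hence $\tau e'/e\to\nu$. But $\tau e'\le\tau s\|x'\|\le(\tfrac12+o(1))e$, a contradiction. □

Condition (C) enters only through the following Euler-type inequality.

**Lemma 5.** *Assume (C), and let $x^*$ not be a strict saddle. For every $x$ in a critical cell,*

$$\langle\nabla F(x),x-x^*\rangle\le3e(x).$$

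*Proof.* Put $d=x-x^*$ and $\eta(\tau)=F(x^*+\tau d)$ for $\tau\in[0,1]$. The segment lies in the closure of the cell, so η is $C^2$ and $\eta'(0)=0$. Up to an additive constant, $\eta''$ is a non-negative combination of the functions

$$|(Tx^*-g)_j+\tau(Td)_j|^{q-2}\quad\text{and}\quad\varphi''(|x_i^*+\tau d_i|).$$

All absolute values are affine in τ. By (C), $\eta''$ is therefore concave. Since $x^*$ is not a strict saddle, $\eta''(0)\ge0$. Hence $\chi(\tau):=\eta''(\tau)/\tau$ is non-increasing. Using $\int_0^1\tau(2-3\tau)\,d\tau=0$, we find

$$3\big(\eta(1)-\eta(0)\big)-\eta'(1)=\int_0^1(2-3\tau)\eta''(\tau)\,d\tau=\int_0^1\tau(2-3\tau)\big(\chi(\tau)-\chi(\tfrac23)\big)\,d\tau\ge0.\qquad\square$$

This leads to a KL inequality that is normalized by the distance to the limit.

**Lemma 6.** *Under the assumptions of Lemma 5, there are $\theta\in(0,1)$ and $\alpha_0>0$ such that*

$$\frac{s}{r^2}\ge\Big(\frac{e}{r^3}\Big)^\theta$$

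*at all points of critical cells with $r\le1$ and $0<e\le\alpha_0r^3$.*

*Proof.* We apply Lemma 3 with $\alpha=e/r^3$ and $\gamma=s/r^2$ to the points of critical cells with $r\le1$ and $e>0$. Write a curve with $\alpha=\tau$ as $x=x^*+ru$, where $\|u\|=1$. Differentiation gives

$$1=\frac{\langle\nabla F,u'\rangle}{r^2}-\frac{r'}{r}\,E,\qquad E:=\frac{3e-\langle\nabla F,x-x^*\rangle}{r^3}.$$

By Lemma 5 and the Cauchy–Schwarz inequality, $0\le E\le3\tau+\gamma$.

The function $r(\tau)$ is monotone near 0. If $r'\ge0$, then $1\le\gamma\|u'\|$. If $r'\le0$, then $r$ stays away from zero as $\tau\downarrow0$, and $1\le(\gamma+3\tau)(\|u'\|+|r'|/r)$. In both cases, (5) gives $\gamma\ge\tau^\theta-3\tau$ for some $\theta<1$. Increasing θ slightly verifies the hypothesis of Lemma 3. □

**Proposition 2.** *Assume (C). If the limit $x^*$ is not a strict saddle, then $r_k=O(1/k)$ and $e_k=O(1/k^3)$.*

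*Proof.* We claim that $e_k/r_k^3$ is bounded away from zero. Let $k$ be so large that $R:=r_k\le1/2$ and all later iterates lie in critical cells. Put $a=e_k/R^3$, and suppose $8a\le\alpha_0$.

Since the sequence converges to $x^*$, there is a first $l\ge k$ with $\|x^{l+1}-x^k\|>R/2$. For $k<j\le l$ we have $R/2\le r_j\le3R/2$ and $e_j\le aR^3\le\alpha_0r_j^3$. Lemma 6 gives

$$e_j^\theta\le r_j^{3\theta-2}s_j\le4R^{3\theta-2}s_j.$$

By Lemma 2(a),

$$\frac R2<\sum_{j=k}^l\delta_j\le2R^{3/2}\sqrt{a/\mu}+\frac{4L}{\mu(1-\theta)}\,R\,a^{1-\theta}.$$

After division by $R$, this bounds $a$ from below by a positive constant independent of $k$. The claim follows.

Thus $r_k=O(e_k^{1/3})$, and Lemma 4 yields $s_k\ge e_k/(2r_k)\ge c\,e_k^{2/3}$ for large $k$. Lemma 2(b) with $\theta=2/3$ concludes the proof. □

The proof used the algorithm only through Lemma 1. It therefore covers any inexact or proximal variant that satisfies these two estimates.

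### 3.3. Worst-case instances

**Proposition 3.** *For every pair $(q,\varphi)$ satisfying (C), there are an instance with $n=1$ and a sequence converging to a strict local minimizer with $r_k\asymp1/k$ and $e_k\asymp1/k^3$.*

*Proof.* Write $\varphi_j=\varphi^{(j)}(0)$. Let $F(x)=\lambda|x-g|^q+\varphi(|x|)$ with $g=(q-1)\varphi_1/|\varphi_2|$ and $\lambda=\varphi_1/(qg^{q-1})$. Then $F'(0-)<0$ and

$$F'(0+)=F''(0+)=0,\qquad F'''(0+)=\varphi_3-\frac{q-2}{q-1}\,\frac{\varphi_2^2}{\varphi_1}.$$

By (C), $0<\varphi'(t)\le\varphi_1+\varphi_2t+\varphi_3t^2/2$ for $t\ge0$. At $t=2\varphi_1/|\varphi_2|$, this gives $\varphi_3>\varphi_2^2/(2\varphi_1)$. Since $(q-2)/(q-1)\le1/2$, we get $F'''(0+)>0$. So 0 is a strict local minimizer, and $F(x)-F(0)\asymp x^3$ for small $x>0$.

For small $x^k>0$, step (3) reads $F_1'(x^{k+1})=F_1'(x^k)-F'(x^k)$. Hence $x^{k+1}=x^k-(c+o(1))(x^k)^2$ with $c>0$, and $x^k\sim1/(ck)$. □

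For example, $F(x)=\frac12(x-1)^2+\log(1+|x|)$ and $x^0=1$ give exactly $x^k=1/(k+1)$.

Slower instances are built from *blocks*. A block is a function $f=D+\Phi$ of $u=(z,y)$, considered near 0, where $z\in\mathbb R$ and $y$ is a possibly empty vector of auxiliary variables. We require:

- $D$ is a finite sum of terms $\omega|1+\langle a,u\rangle|^q$, and Φ is a finite sum of terms $\omega\varphi(t+\langle a,u\rangle)$, with $\omega,t>0$.
- The vectors $a$ in $D$ span the whole space, and so do those in Φ. Equivalently, $D''(0)\succ0$ and $\Phi''(0)\prec0$.
- $\partial_yf(0)=0$, and $\partial_y^2f(0)$ is invertible.

Solving $\partial_yf=0$ gives $y=Y(z)$ and the *reduced function* $\tilde f(z):=f(z,Y(z))-f(0)$. The block has *type* $(j,\pm)$ if $\tilde f(z)=\pm cz^j+O(z^{j+1})$ with $c>0$. It is *stable* if $\partial_y^2f(0)\succ0$ or $y$ is empty.

**Lemma 7.** *For every pair $(q,\varphi)$, blocks of all types $(j,\pm)$, $j\ge1$, exist. If (C) fails, they can be chosen stable.*

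*Proof.* Put $D_0(z)=|1+z|^q+|1-z|^q$.

*Orders 1, 2 and 3.* The functions $\varphi(1\pm z)+D_0(z)$ have type $(1,\pm)$. The function $\varphi(1+z)+\varphi(1-z)+\omega D_0(z)$ has type $(2,+)$ for large ω and type $(2,-)$ for small ω. Since $\varphi'>0>\varphi''$ on $[0,\infty)$, the penalty is not quadratic, so $\varphi'''(t)\ne0$ for some $t>0$. With $\omega q(q-1)=3|\varphi''(t)|$,

$$\varphi(t+2z)+2\varphi(t-z)+\omega D_0(z)=\text{const}+\varphi'''(t)z^3+O(z^4).\tag{6}$$

Replacing $z$ by $-z$ gives the other sign. All these blocks are stable.

*Realizing polynomials.* Suppose all types up to order $j$ are available, and let $p(z,y_0)$ be a polynomial of degree at most $j$ in two variables with $p(0)=0$. We form sums of positive multiples of blocks, each evaluated at a linear form in $(z,y_0)$ and each with its own auxiliary variables. Eliminating these variables gives the corresponding sum $h(z,y_0)$ of reduced functions.

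Start with one block evaluated at $z$ and one at $y_0$, which ensures the spanning conditions. Every homogeneous polynomial of degree $i$ is a linear combination of $i$-th powers of linear forms. So we can correct the Taylor expansion degree by degree until $h=p+O(\|(z,y_0)\|^{j+1})$.

Given $p_0$, let $h_0$ realize $p_0$ and let $h_1$ realize $y_0z^{j-1}$ in this sense. For $\kappa>0$ consider

$$h(z,y_0)=h_0(z,y_0)+h_1(\kappa z,\pm\kappa^{-j}y_0).$$

Its Taylor polynomial of degree $j$ is $p_0\pm\kappa^{-1}y_0z^{j-1}$. Its coefficient of $z^{j+1}$ stays bounded as $\kappa\to0$. We now treat $y_0$ as a further auxiliary variable. By the Schur complement formula, the result is a block if $\partial_{y_0}h(0)=0$ and $\partial_{y_0}^2h(0)\ne0$. It is stable if the latter derivative is positive and all constituent blocks are stable.

*Order 4.* Take $j=3$ and $p_0=y_0^2$. The critical $y_0$ is $O(z^2)$, and the reduced function is $\big(-\frac1{4\kappa^2}+O(1)\big)z^4+O(z^5)$. For small κ, this is a stable block of type $(4,-)$. In the same way, $p_0=-y_0^2$ gives type $(4,+)$, but this block is not stable.

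If (C) fails, we use instead $\varphi(t+\zeta z)+\varphi(t-\zeta z)+\omega D_0(z)$ with $\omega q(q-1)=\zeta^2|\varphi''(t)|$. This function is even, has no quadratic term, and has quartic coefficient

$$\frac{\zeta^2}{12}\Big(\zeta^2\varphi''''(t)+(q-2)(q-3)|\varphi''(t)|\Big).$$

The coefficient is positive for small ζ if $q\notin[2,3]$, and for large ζ if $\varphi''''(t)>0$. So we obtain a stable block of type $(4,+)$.

*From order $j\ge4$ to order $j+1$.* Take $p_0=(y_0-z^2)^2$. The critical point is $y_0=z^2+O(z^{j-1})$. Since $2j-2\ge j+2$, the reduced function is

$$\big(\pm\kappa^{-1}+O(1)\big)z^{j+1}+O(z^{j+2}).$$

For small κ this gives type $(j+1,\pm)$, and stability is preserved. □

A block defines an instance of (1) with $G=0$. For each term of Φ, introduce a penalized variable with the constraint $x_i=t+\langle a,u\rangle$. The coordinates $u$ are not penalized, and the weights in $D$ are absorbed into $T$ and $g$. The spanning condition gives coercivity, and $F=f$ near $u=0$.

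**Proposition 4.** *For a block of type $(N,+)$ with $N\ge3$, there is a sequence (3) converging to the point $u=0$ with $r_k\asymp k^{-1/(N-2)}$. After adding the indicator function of a suitable polyhedron as $G$, this holds for an open set of starting points.*

*Proof.* We have $\nabla f(0)=0$, and the kernel of $H=f''(0)$ is spanned by $v=(1,Y'(0))$. Put $B=D''(0)$. The subproblems are strictly convex in $u$. Near 0, the algorithm is therefore the map $u\mapsto u^+$ defined by $\nabla D(u^+)=-\nabla\Phi(u)$.

The differential of this map at 0 is $-B^{-1}\Phi''(0)=\mathrm{Id}-B^{-1}H$. It is diagonalizable with positive eigenvalues, and the eigenspace of 1 is $\mathbb Rv$. The center manifold theorem for local diffeomorphisms [18, Theorem III.7] provides a locally invariant $C^1$ curve through 0 that is tangent to $v$.

For $u$ on this curve, put $\Delta=z-z^+$. As $u\to0$, we have $u-u^+=\Delta(v+o(1))$ and

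$$\nabla f(u)=\nabla D(u)-\nabla D(u^+)=\Delta\,(Bv+o(1)).$$

Since $\partial_y^2f(0)$ is invertible, $y-Y(z)=O(|\Delta|)$. Since $\partial_yf(z,Y(z))\equiv0$, we have

$$\langle\nabla f(u),(1,Y'(z))\rangle=\tilde f'(z)+O(\|y-Y(z)\|^2).$$

Together these give $\Delta\,(\langle Bv,v\rangle+o(1))=\tilde f'(z)$. Hence $z^+=z-(c+o(1))z^{N-1}$ with $c>0$. Any orbit $(u^k)$ on the curve that starts at a small $z>0$ thus satisfies $\|u^k\|\asymp z^k\asymp k^{-1/(N-2)}$, where $z^k$ is the first coordinate of $u^k$.

For the last claim, choose a polyhedral cone $\mathcal K$ that contains $-v$ in its interior and satisfies $\langle Bv,h\rangle<0$ on $\mathcal K\setminus\{0\}$. If the orbit starts close enough to 0, then $u^3,u^4,\dots$ and 0 lie in the interior of $u^2+\mathcal K$. Moreover, the vector

$$\nabla D(u^2)+\nabla\Phi(u^0)=\nabla D(u^2)-\nabla D(u^1)$$

has positive inner product with every $h\in\mathcal K\setminus\{0\}$. Let $G$ encode the constraint $u\in u^2+\mathcal K$. This is possible because $u$ is an affine function of $x_I$. The first subproblem is now solved by the vertex $u^2$, and this persists under small changes of $x^0$. Afterwards, the sequence follows the original orbit. □

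We can now state the classification.

**Theorem 1.** *Fix $q>1$ and φ. For every instance, every sequence (3) converges to a stationary point $x^*$.*

*(a) If (C) holds and $x^*$ is not a strict saddle, then*

$$\|x^k-x^*\|=O(1/k),\qquad F(x^k)-F(x^*)=O(1/k^3).$$

*For every such pair $(q,\varphi)$, both orders are attained at a strict local minimizer.*

*(b) If (C) fails, then for every even $N\ge4$ there are an instance with $G=0$ and a sequence converging to a strict local minimizer with $\|x^k-x^*\|\asymp k^{-1/(N-2)}$.*

*(c) If (C) holds, then for every $N\ge4$ the rate $k^{-1/(N-2)}$ occurs at a strict saddle of an instance with $G=0$. With a polyhedral constraint, it occurs for an open set of starting points.*

*Proof.* Convergence and (a) are Propositions 1–3. For (b), apply Proposition 4 to a stable block of type $(N,+)$. Its origin is a strict local minimizer, because $f(z,y)-f(0)\ge\tilde f(z)+c\|y-Y(z)\|^2$ near 0. For (c), use any block of type $(N,+)$. The limit must then be a strict saddle, by (a). □

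**Remark (the KL exponent does not give Theorem 1(a)).** Every cubic form $C$ is a sum of cubes of linear forms. By (6), there is thus an instance with $F=\text{const}+C(u)+O(\|u\|^4)$. Its origin is not a strict saddle. Take the squaring chain

$$C=\xi_l^3+\sum_{i=1}^{l-1}y_i(\xi_0\xi_{i+1}-\xi_i^2),\qquad l\ge2,\qquad M:=3\cdot2^{l-1}.$$

Define a curve $u(\tau)$ by $\xi_0=1$, $\xi_i=\tau^{2^{i-1}}$, $y_{l-1}=-3\xi_l^2$ and $y_{i-1}=2\xi_iy_i$. Along it, $C=\tau^M$, and only the partial derivatives in $\xi_0$ and $\xi_1$ are non-zero. The chain rule and Euler's identity show that both are $O(\tau^{M-1})$.

At the points $\kappa\tau^Mu(\tau)$, with a small fixed $\kappa>0$, we get $e\asymp\tau^{4M}$ and $s=O(\tau^{3M-1})$. Every KL exponent at the origin is therefore at least $\frac34-\frac1{4M}>\frac23$. The rate it predicts is no better than $k^{-(M+1)/(2M-2)}$, and this exponent tends to 1/2 as $l$ grows.

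## 4. Computer vision applications

For the two penalties of [16], coercivity follows from (2), because $Tx$ and $x_I$ are bounded on sublevel sets. Condition (2) is the kernel condition (12) of that paper.

### 4.1. The logarithmic penalty

By Theorem 1(c), no dimension-free exponent covers all limits. For the logarithmic penalty, a dimension-dependent one can be given, and sublinear convergence is exceptional.

**Proposition 5.** *Let $q=2$ and $\varphi(t)=\log(1+\beta t)$, and fix all data except λ.*

*(a) For every $\lambda>0$, there are finitely many stationary points, and every sequence (3) satisfies $r_k=O(k^{-1/(2^m-1)})$.*

*(b) For all but finitely many $\lambda>0$, every sequence (3) converges R-linearly.*

*Proof.* Fix a cell σ with direction space $V$. On it, $F_\sigma=\lambda Q+\sum_i\Lambda_i\log\ell_i$, where $\ell_i(x)=1+\beta\varsigma_ix_i$ and $Q$ is quadratic. The Hessian form $B$ of $Q$ is positive semidefinite on $V$. Let $\ell_i'$ be the linear part of $\ell_i$. By (2),

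$$h\in V,\quad B(h,h)=0,\quad\ell_i'(h)=0\text{ for all }i\quad\Longrightarrow\quad h=0.\tag{7}$$

We extend $B$ and $\ell_i'$ complex-linearly. On the complexified affine hull of σ, with all $\ell_i(x)\ne0$, consider the critical point equations

$$\lambda\,Q'(x)h+\sum_i\Lambda_i\frac{\ell_i'(h)}{\ell_i(x)}=0\qquad\text{for all }h\in V_{\mathbb C}.\tag{8}$$

(a) Suppose that (8) has infinitely many solutions. They form a constructible set, which must then be unbounded. Choose solutions $x^\nu$ with $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to h\in V_{\mathbb C}$.

Test (8) with $\bar h$, divide by $\|x^\nu\|$ and pass to the limit. This gives $B(h,\bar h)=0$. Hence $B(\cdot,h)=0$ on $V_{\mathbb C}$, so $Q'(x^\nu)h$ does not depend on ν. By (7), the set $J=\{i:\ell_i'(h)\ne0\}$ is non-empty. Testing (8) with $h$ now shows that

$$\sum_{i\in J}\Lambda_i\frac{\ell_i'(h)}{\ell_i(x^\nu)}=\frac{\sum_{i\in J}\Lambda_i+o(1)}{\|x^\nu\|}$$

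is constant in ν. This is impossible, since the right-hand side is eventually non-zero and tends to zero. So (8) has finitely many solutions. Every stationary point solves (8) for its own cell, which proves the first claim.

Now introduce unknowns $v_i=1/\ell_i(x)$. Then (8) becomes a square system of $\dim V$ linear equations and $m$ equations $v_i\ell_i(x)=1$ of degree at most two. By Bézout's theorem [7], each of its finitely many solutions has multiplicity at most $M:=2^m$. The local algebra at a solution thus has dimension at most $M$. So the $M$-th power of the maximal ideal lies in the ideal generated by the equations.

It follows that $r^M\le Ks$ near $x^*$ on every critical cell. Lemma 4 gives $e_k=O(s_k^{1+1/M})$, and Lemma 2(b) applies with $\theta=M/(M+1)$.

(b) We use a reality argument known from hyperplane arrangements [20]. Let $\lambda<0$, test (8) with $h=\operatorname{Im}x\in V$, and take imaginary parts:

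$$\lambda B(h,h)-\sum_i\Lambda_i\frac{\ell_i'(h)^2}{|\ell_i(x)|^2}=0.$$

By (7), $h=0$, so $x$ is real. The Hessian $\lambda B-\sum_i\Lambda_i(\ell_i')^2/\ell_i(x)^2$ is then negative definite on $V$, again by (7).

Consider the set of $\lambda\in\mathbb C$ for which (8) has a solution with singular Hessian. By Chevalley's theorem it is constructible, hence finite or cofinite. It misses the negative real axis, so it is finite.

Exclude these values for each of the finitely many cells. Then $x^*$ is a non-degenerate critical point on every critical cell, so $e_k=O(r_k^2)=O(s_k^2)$. Lemma 2(b) applies with $\theta=1/2$. □

### 4.2. Image denoising and deconvolution

These models have $q=2$. They take the form (1) once the filter responses are introduced as penalized variables. Hence Theorem 1(a) applies to the total variation, total generalized variation and learned priors of [16], with either penalty, under the kernel condition (2). For the logarithmic penalty, Proposition 5 applies as well.

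### 4.3. Optical flow and depth map fusion

These models have $q=1$ and $G=0$. Here the penalized coordinates become constant after finitely many steps. Finite termination of this kind is classical for vertex solutions [14]. For completeness, we give an argument for any choice of minimizers.

Let $x^{k_j}\to x^*$, and pass to a subsequence along which all $x^{k_j+1}$ lie in one cell σ. Each $F^{k_j}$ is affine on σ, so every point of σ minimizes it. In the limit, every point of σ solves the subproblem at $x^*$. Hence $F(x^{k_1+1})\le F(x^*)=F^*$, and the energy is constant from then on. The proof of (4) is valid for $q=1$, so $x_I^k$ is constant too, and all later iterates are stationary.

## 5. Conclusion

For the imaging models of [16] with $q>1$, the worst-case behavior of IRL1 away from strict saddles has only two forms. Under Condition (C), the iterates converge at the sharp rate 1/k in every dimension. Otherwise, no polynomial rate holds for all instances.

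The theorem concerns exponents; the constants depend on the instance and the starting point. It also does not cover the general convex term $F_1$ allowed in the stationarity result of [16]. We do not know whether the exponential dependence on $m$ in Proposition 5(a) is necessary, or whether Proposition 5(b) extends to the penalty $(t+\varepsilon)^p$.
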